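# Brownian Bounds for Affine and Exponential Dynkin Games Driven by Lévy Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discounted Dynkin games whose two payoffs differ by a constant and are affine or exponential functions of a Lévy process with jumps. The optimal thresholds are compared with those of the Brownian motion having the same two moments. These are the mean and the variance in the affine case, and the mean and the exponential moment in the exponential case. They are assumed finite, and the expected payoff must grow more slowly than the discount rate. If the payoff process is a submartingale, the threshold of the max player is strictly below the Brownian one. If it is a supermartingale, the threshold of the min player is strictly above the Brownian one. For martingales, Brownian motion therefore has the largest continuation region. Each inequality has counterexamples whenever its sign condition fails. As an application, we bound exercise prices of perpetual callable futures by Black–Scholes exercise prices at the log-contract volatility.

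## 1 Introduction

In a Dynkin game two players observe a random process $X$, and either of them may end the play. The *min* player then pays $G_1(X)$ to the *max* player if the latter has stopped, and the larger amount $G_2(X)$ otherwise. The problem goes back to Dynkin [8]. Ekström and Peskir [9] proved the existence of a value and an equilibrium for a class of Markov processes containing the Lévy processes.

Aspirot, Mordecki and Sosa [5] gave a verification theorem for Lévy processes and applied it to two contracts. The first has affine payoffs $x\mp\delta$ and is solved for three processes. The second is a perpetual callable futures contract, with payoffs $e^x-K$ and $e^x-k$, treated in Kou's model. In all these examples the min player stops below a threshold $x_I$ and the max player stops above a threshold $x_S$. Each computation depends on explicit Wiener–Hopf factors. We ask what can be said when the jump measure is unknown: *are the thresholds bounded by those of the Brownian motion with the same two moments?*

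The comparisons of stopping boundaries that we know concern an increase of risk. For diffusions, more volatility enlarges the continuation region under suitable hypotheses; see Alvarez [2] for games and Alfonsi and Jourdain [1] for perpetual options. Alvarez, Matomäki and Rakkolainen [3] obtain a similar conclusion for the jump intensity, with one player and negative jumps. Lamberton and Mikou [14] compare the American put boundary with the one obtained by deleting the jumps. In our question the amount of risk is fixed, and jumps replace Gaussian noise. It is closer in spirit to Kingman's bound [12] on an expected supremum, which is attained by Brownian motion but involves a single barrier.

Theorem 1 gives the answer for both contracts, with no assumption on the shape of the jump measure. The Brownian threshold is a universal bound for a given player exactly when the drift of the payoff is zero or in that player's favour. The result cannot be obtained by ordering the value functions, which in general cross.

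The proof expresses the thresholds through the process reflected in an interval, following the connection between games and singular control in Taksar [18] and Mordecki and Oliú [15]. We then vary the width of the interval. Pathwise differentiation with respect to a barrier is used by Noba [17], and the transform identities behind Lemma 2 are relatives of Fourati's matrix factorization [10]. The new steps are Lemmas 3 and 4. The first absorbs the overshoot into one scalar and obtains two differential inequalities that do not involve the form of the jump measure. The second compares them with the Brownian equations.

Section 2 defines the games and identifies their thresholds. Section 3 states and proves the theorem. Sections 4 and 5 treat the two contracts, and Section 6 concludes.

## 2 Preliminaries

### 2.1 The game

Let $X$ be a Lévy process with Gaussian coefficient $\sigma_0$, jump measure $\Pi$ and exponent $\Psi(z)=\log \mathbf E e^{zX_1}$. We write $\mathbf E_x$ when $X_0=x$, and $\mathbf E=\mathbf E_0$. Fix a discount rate $r>0$ and an independent exponential time $e_r$ of parameter $r$. Let $S$ and $I$ be the supremum and infimum of $X$ on $[0,e_r]$. When $X_0=0$, the variable $X_{e_r}-I$ is independent of $I$ and distributed as $S$, and symmetrically for $X_{e_r}-S$ [6, Ch. VI].

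To treat both contracts together, fix $\theta\in\mathbb R$ and put
$$
g(x)=\int_0^x e^{\theta y}dy,\qquad \bar g(x)=\int_0^x e^{-\theta y}dy,\qquad j(x)=\int_0^x g(y)dy,\qquad \bar j(x)=\int_0^x\bar g(y)dy .
$$
The functions $j$ and $\bar j$ are non-negative. We use the following identities throughout:
$$
\begin{gathered}
\bar g(x)=-g(-x)=e^{-\theta x}g(x),\qquad g(x)=x+\theta j(x),\qquad \bar g(x)=x-\theta\bar j(x),\\
g(x+y)=g(x)+e^{\theta x}g(y),\qquad \bar g(x+y)=\bar g(x)+e^{-\theta x}\bar g(y).
\end{gathered}\tag{1}
$$
For $\delta>0$ the payoffs are
$$
G_1(x)=g(x)-g(\delta),\qquad G_2(x)=g(x)-g(-\delta).
$$
The affine game is the case $\theta=0$, and callable futures correspond to $\theta=1$. Define
$$
\mu=\frac{\mathbf EX_1}{r},\qquad c=\frac1r\Big(\frac{\sigma_0^2}{2}+\int j(y)\Pi(dy)\Big),\qquad \nu=\mu+\theta c .
$$
Our standing assumption is
$$
0<c<\infty\qquad\text{and}\qquad\theta\nu<1. \tag{2}
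$$
For $\theta=0$ it says that $X_1$ has finite positive variance $2rc$. For $\theta\ne0$ we have $\Psi(\theta)=r\theta\nu$, and it says that $X$ is non-deterministic and integrable, with $\Psi(\theta)<r$.

The process $g(X)$ is a submartingale when $\nu\ge0$ and a supermartingale when $\nu\le0$. By (2) there is a unique $x_0$ with $\bar g(x_0)=\nu$, and it has the sign of $\nu$.

**Definition 1.** For stopping times $\sigma,\tau$ put
$$
\mathbf M_x(\sigma,\tau)=\mathbf E_x\big(e^{-r\tau}G_1(X_\tau)\mathbf 1_{\{\tau\le\sigma\}}+e^{-r\sigma}G_2(X_\sigma)\mathbf 1_{\{\sigma<\tau\}}\big),
$$
with zero payment if nobody stops. A pair $(\sigma^*,\tau^*)$ is *optimal*, with *value* $V$, if $\mathbf M_x(\sigma^*,\tau)\le V(x)\le \mathbf M_x(\sigma,\tau^*)$ for all $x,\sigma,\tau$.

**Definition 2.** The *matching Brownian motion* is $X^\circ_t=r\mu t+\sqrt{2rc}\,W_t$, where $W$ is a standard Wiener process. It has the same constants $\mu,c,\nu,x_0$ as $X$. Quantities attached to it carry the superscript $\circ$.

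### 2.2 The reflected process and the thresholds

For $u>0$, let $Z=X+L-U$ be $X$ reflected in $[0,u]$. The regulators $L$ and $U$ increase only when $Z=0$ and $Z=u$, respectively. The process $Z$ is strong Markov and non-decreasing in its starting point. Since $X$ is integrable, $\mathbf E_x\int_0^\infty e^{-rt}d(L_t+U_t)<\infty$; see [4] and the proof of [15, Prop. 1].

If $Z^\infty$ denotes $X$ reflected only at $0$, then by [13]
$$
Z_t=Z^\infty_t-\sup_{v\le t}\Big[(Z^\infty_v-u)^+\wedge\inf_{v\le w\le t}Z^\infty_w\Big]. \tag{3}
$$
Applying this to $X$ and $-X$ shows that, for a start at either barrier, $Z_t$ is non-decreasing and 1-Lipschitz in $u$.

Write $\zeta=Z_{e_r}$, and define $p,q,s$ as functions of $u$ by
$$
\mathbf E_0\,g(\zeta)=g(q),\qquad \mathbf E_u\,g(\zeta)=g(u-p),\qquad s=u-p-q. \tag{4}
$$
They are locally Lipschitz and tend to zero with $u$. By (1), the first two equalities persist if the same constant is added to both arguments of $g$.

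Let $\tau^+=\inf\{t:U_t>0\}$ and $\tau^-=\inf\{t:L_t>0\}$, and put
$$
A=\mathbf E_ue^{-r\tau^-},\qquad B=\mathbf E_0e^{-r\tau^+},\qquad B(dy)=\mathbf E_0\big(e^{-r\tau^+};\Delta U_{\tau^+}\in dy\big),\qquad \rho=e^{\theta s}.
$$

**Lemma 1.** *We have $A<\rho$ and $B\rho<1$. The function $s$ is an increasing bijection of $[0,\infty)$ with locally absolutely continuous inverse, and almost everywhere*
$$
\frac{dp}{ds}=\alpha:=\frac{A}{\rho-A},\qquad \frac{dq}{ds}=\beta:=\frac{B\rho}{1-B\rho},\qquad \frac{ds}{du}=\frac{(1-B\rho)(\rho-A)}{\rho(1-AB)}. \tag{5}
$$

*Proof.* Divide time into alternating phases $[\tau_n,\tau_{n+1})$. A lower phase starts at $0$ and ends when $U$ first increases. An upper phase starts at $u$ and ends when $L$ first increases. As $Z$ is càdlàg, the $\tau_n$ do not accumulate. Let $\chi_t$ be the indicator of the upper phases.

Fix $t\notin\{\tau_n\}$. For every $n\ge1$ with $\tau_n<t$, the active regulator has a positive increment on $[\tau_n,\tau_{n+1}\wedge t)$, counting its jump at $\tau_n$. Take $\epsilon$ smaller than all these increments, and delete the first $\epsilon$ units of each.

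The new path differs from $Z$ by an amount in $[0,\epsilon]$. This amount is $\epsilon$ whenever the new upper regulator acts, and $0$ whenever the new lower regulator acts. By uniqueness, the new path is the reflection in $[0,u+\epsilon]$ up to time $t$, started at the corresponding barrier. Therefore the right derivative is
$$
\partial_uZ_t=\chi_t. \tag{6}
$$

The strong Markov property gives, for bounded $F$,
$$
\mathbf E_0(F(\zeta);\chi_{e_r}=1)=B\,\mathbf E_u(F(\zeta);\chi_{e_r}=1),\qquad
\mathbf E_u(F(\zeta);\chi_{e_r}=0)=A\,\mathbf E_0(F(\zeta);\chi_{e_r}=0).
$$
Differentiating the expectations of $g(\zeta)$ and of $g(\zeta-u)$ by means of (6), we obtain
$$
dq=B\rho\,(dq+ds),\qquad dp=(A/\rho)(dp+ds).
$$
Now $\rho=\mathbf E_ue^{\theta\zeta}/\mathbf E_0e^{\theta\zeta}$. Since $\tau^+>0$ under $\mathbf P_0$, we have $\mathbf E_0e^{\theta\zeta}>B\,\mathbf E_ue^{\theta\zeta}$, that is, $B\rho<1$. Likewise $A<\rho$. Together with $dp+dq+ds=du$, this proves (5). As $ds/du>0$ a.e., the inverse of $s$ is locally absolutely continuous.

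Finally, comparison with one-sided reflection gives $g(q)\le\mathbf Eg(S)$ and $g(-p)\ge\mathbf Eg(I)$. These expectations are finite by (2) and the factorization recalled above. Hence $p$ and $q$ are bounded, and $s\to\infty$. ∎

From now on the independent variable is $s$. Primes on $p,q$ and related quantities denote a.e. derivatives in $s$.

**Proposition 1.** *Put*
$$
x_I=x_0-\delta-q(2\delta),\qquad x_S=x_0+\delta+p(2\delta). \tag{7}
$$
*The times $\sigma^*=\inf\{t:X_t\le x_I\}$ and $\tau^*=\inf\{t:X_t\ge x_S\}$ are optimal. Moreover, $\{V=G_2\}=(-\infty,x_I]$ and $\{V=G_1\}=[x_S,\infty)$.*

*Proof.* Let $f(x)=g(x-x_0)$. The choice of $x_0$ gives $g(x)=\mathbf E_xf(X_{e_r})$. Let $\tilde Z$ be $X$ reflected in $[x_I,x_S]$, started at the point of this interval nearest to $X_0$. Define $h(x)=\mathbf E_xf(\tilde Z_{e_r})$ and $V=g-h$.

By (4) and (7), $h=g(-\delta)$ on $(-\infty,x_I]$ and $h=g(\delta)$ on $[x_S,\infty)$. The function $h$ is non-decreasing. It is strictly increasing on $(x_I,x_S)$, because two paths started there avoid the barriers until $e_r$ with positive probability. Thus $G_1\le V\le G_2$, with the stated contact sets.

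For any stopping time $\tau$, the strong Markov property gives
$$
\begin{aligned}
g(x)&=\mathbf E_x\Big(\int_0^\tau re^{-rt}f(X_t)dt+e^{-r\tau}g(X_\tau)\Big),\\
h(x)&=\mathbf E_x\Big(\int_0^\tau re^{-rt}f(\tilde Z_t)dt+e^{-r\tau}h(\tilde Z_\tau)\Big).
\end{aligned}
$$
By (3), $\tilde Z_t\le X_t\vee x_I$ for $t\le\sigma^*$. Subtracting the two formulas at $\tau\wedge\sigma^*$ yields
$$
V(x)\ge \mathbf E_x\big(e^{-r(\tau\wedge\sigma^*)}V(X_{\tau\wedge\sigma^*})\big)\ge\mathbf M_x(\sigma^*,\tau).
$$
The inequality $V(x)\le\mathbf M_x(\sigma,\tau^*)$ is symmetric. ∎

## 3 Main result

**Theorem 1.** *Let $X$ be a Lévy process satisfying (2), with $\Pi\neq0$, and let $X^\circ$ be its matching Brownian motion.*

*(i) If $\nu\ge0$, then $x_S<x_S^\circ$ for every $\delta>0$.*

*(ii) If $\nu\le0$, then $x_I>x_I^\circ$ for every $\delta>0$.*

*The sign conditions are necessary in the following sense.*

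*(iii) Given $\theta\in\mathbb R$, $r,c>0$ and $\nu<0$ with $\theta\nu<1$, there are a Lévy process with these constants and a $\delta>0$ such that $x_S>x_S^\circ$. If instead $\nu>0$, the same holds with the conclusion $x_I<x_I^\circ$.*

**Remark 1.** When $g(X)$ is a martingale, both (i) and (ii) apply, so $[x_I,x_S]\subset(x_I^\circ,x_S^\circ)$.

**Remark 2.** The values are not ordered in general. If $\theta=0$ and $X$ is symmetric, both $V$ and $V^\circ$ are odd. They differ by Theorem 1, so $V-V^\circ$ takes both signs.

### 3.1 Proof of (i) and (ii)

We need three lemmas. Put
$$
N(p)=c-g(p)\bar g(x_0+p),\qquad \pi(dy)=\frac{\rho\,B(dy)}{1-B\rho},
$$
so that $\pi$ has total mass $\beta$. For $x\in\{0,u\}$, put
$$
D_x=\mathbf E_x\sum_te^{-rt}j(\Delta U_t),\qquad \bar D=\mathbf E_0\sum_te^{-rt}j(-\Delta L_t).
$$
These are finite, since the jumps of the regulators are dominated by those of $X$. By the compensation formula,
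$$
D_x=\frac1r\,\mathbf E_x\int j\big((y+\zeta-u)^+\big)\Pi(dy). \tag{8}
$$
Under $\mathbf P_u$ the law of $\zeta$ charges every neighbourhood of $u$. Hence $D_u>0$ if $X$ has positive jumps. Similarly, $\bar D>0$ if $X$ has negative jumps.

**Lemma 2.** *For each $u>0$ there are numbers $Y_+,Y_-$ such that*
$$
Y_+=\int g(q+y)\pi(dy),\qquad Y_-\ge\alpha\bar g(p), \tag{9}
$$
$$
Y_+-Y_-=\bar g(x_0+p-q), \tag{10}
$$
$$
N(p)=\big(g(p)+\bar g(q)\big)Y_-+D_u+\bar D. \tag{11}
$$
*If $X$ has no negative jumps, then $Y_-=\alpha\bar g(p)$.*

*Proof.* For $x\in\{0,u\}$ define finite measures
$$
\begin{aligned}
\upsilon_x(dy)&=\delta_0(dy)\,\mathbf E_x\int_0^\infty e^{-rt}dU^c_t+\mathbf E_x\sum_te^{-rt}\mathbf 1_{\{0<y<\Delta U_t\}}\,dy,\\
\ell_x(dy)&=\delta_0(dy)\,\mathbf E_x\int_0^\infty e^{-rt}dL^c_t+\mathbf E_x\sum_te^{-rt}\mathbf 1_{\{-\Delta L_t<y<0\}}\,dy,
\end{aligned}
$$
where $U^c,L^c$ are the continuous parts. The strong Markov property at $\tau^\pm$ gives
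$$
\upsilon_0(dy)=B\upsilon_u(dy)+B((y,\infty))\mathbf 1_{\{y>0\}}dy,\qquad \ell_u\ge A\ell_0. \tag{12}
$$
The last relation is an equality on $\{0\}$, and everywhere if there are no negative jumps.

Let $\hat U_x(z)=\int e^{zy}\upsilon_x(dy)$, $\hat L_x(z)=\int e^{zy}\ell_x(dy)$ and $\varphi_x(z)=\mathbf E_xe^{z\zeta}$. For $z\in i\mathbb R$, Itô's formula for $e^{-rt+zZ_t}$ gives, as in Kella and Whitt [11],
$$
(1-\Psi(z)/r)\,\varphi_x=e^{zx}+z\hat L_x-ze^{zu}\hat U_x. \tag{13}
$$
Eliminating $\Psi$ between the cases $x=0$ and $x=u$, we get
$$
\frac{\varphi_u-e^{zu}}z+\varphi_u\hat L_0-\varphi_0\hat L_u
=e^{zu}\Big(\frac{\varphi_0-1}z-\varphi_0\hat U_u+\varphi_u\hat U_0\Big).
$$
The two fractions are transforms of bounded functions on $[0,u]$. Thus the left side is the transform of a signed measure on $(-\infty,u]$, and the right side is that of a signed measure on $[u,\infty)$. Both measures reduce to an atom at $u$, of size
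$$
\mathbf P_u(\zeta=u)\ell_0\{0\}-\mathbf P_0(\zeta=u)\ell_u\{0\}
=\mathbf P_u(\zeta=0)\upsilon_0\{0\}-\mathbf P_0(\zeta=0)\upsilon_u\{0\}.
$$
By (12) and monotonicity in the starting point, the first expression is non-negative and the second is non-positive. So both vanish, and
$$
\varphi_0\hat U_u-\varphi_u\hat U_0=\frac{\varphi_0-1}z,\qquad \varphi_u\hat L_0-\varphi_0\hat L_u=\frac{e^{zu}-\varphi_u}z. \tag{14}
$$
Multiply (13) by $1-z\hat U_u$ for $x=0$ and by $z\hat U_0$ for $x=u$, and add. In view of (14),
$$
1-\Psi(z)/r=(1+z\hat L_0)(1-z\hat U_u)+z^2\hat L_u\hat U_0. \tag{15}
$$
If $\theta\neq0$, all these functions are continuous on the closed strip between $\Re z=0$ and $\Re z=\theta$, and analytic inside it. Hence (14) and (15) hold at $z=\theta$. If $\theta=0$, we read (14) as a limit.

Define $Y_+=e^{\theta q}\rho\,\hat U_0(\theta)$ and $Y_-=e^{-\theta p}\hat L_u(\theta)/\rho$. Then (14) becomes
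$$
\hat U_u(\theta)=\bar g(q)+e^{-\theta q}Y_+,\qquad \hat L_0(\theta)=g(p)+e^{\theta p}Y_-. \tag{16}
$$
By (12), $\hat U_0(\theta)=B\hat U_u(\theta)+\int g(y)B(dy)$ and $\hat L_u(\theta)\ge A\hat L_0(\theta)$. Substituting (16) and solving for $Y_\pm$ gives (9) and its equality case.

For $\theta\ne0$, substituting (16) in (15) gives
$$
e^{-\theta x_0}=e^{\theta(p-q)}\big(1-\theta(Y_+-Y_-)\big),
$$
which is (10). Next rewrite (15) as
$$
\frac{\Psi(z)}{rz}=\hat U_u-\hat L_0+z\big(\hat L_0\hat U_u-\hat L_u\hat U_0\big).
$$
When $\theta=0$, the value at $z=0$ gives (10).

Take the difference quotient of the last identity between $0$ and $\theta$, or its derivative at $0$ along $i\mathbb R$ if $\theta=0$. Using (16), we find
$$
c=D_u+\bar D+g(p)\bar g(q)+g(p)e^{-\theta q}Y_++\bar g(q)e^{\theta p}Y_-.
$$
Eliminate $Y_+$ by (10). Since $g(p)e^{-\theta q}+\bar g(q)e^{\theta p}=g(p)+\bar g(q)$, the result is (11). ∎

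The next lemma replaces $q$ by a larger quantity $R$, which accounts for the overshoot at the upper barrier.

**Lemma 3.** *The function $M=D_u-\rho D_0$ is locally absolutely continuous, and*
$$
D_u=(1+\beta)M+\int j\,d\pi,\qquad (e^{\theta q}M)'=e^{\theta q}\int y\,\pi(dy),\qquad M(0)=0. \tag{17}
$$
*In particular $M\ge0$. Define $R\ge q$, $J\ge0$ and $Y\ge0$ by*
$$
\bar j(R)=\bar j(q)+M,\qquad J=\int j(q+y-R)\pi(dy),\qquad Y=\bar g(p)p'.
$$
*If $\nu\ge0$ and $\Pi\ne0$, then almost everywhere*
$$
\big(g(p)+\bar g(R)\big)Y+J<N(p), \tag{18}
$$
$$
\bar j(R)'\ge e^{-\theta R}\big(Y+\bar g(x_0+p-R)\big)-\theta J. \tag{19}
$$
*If $\Pi=0$, then $R=q$, $J=0$, and both relations are equalities, for either sign of $\nu$.*

*Proof.* The strong Markov property gives $D_0=BD_u+\int j(y)B(dy)$. Equivalently, $\rho D_0=\beta M+\int j\,d\pi$, which is the first formula in (17). By (8), $D_0$ and $D_u$ have the same limit as $u\to0$, so $M(0)=0$.

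By (6), (8) and Tonelli's theorem, $D_0$ and $D_u$ are absolutely continuous in $u$. The compensation formula identifies their derivatives as
$$
-\mathbf E_x\sum_te^{-rt}g(\Delta U_t)\mathbf 1_{\{\chi_{t-}=0\}},\qquad x\in\{0,u\}.
$$
Only the starting times of upper phases contribute. Summing over them,
$$
\frac{dD_0}{du}=-\frac{\int g(y)B(dy)}{1-AB},\qquad \frac{dD_u}{du}=A\frac{dD_0}{du}.
$$
With (5) this yields
$$
M'=\int g\,d\pi-\theta\rho D_0=\int y\,\pi(dy)-\theta\beta M,
$$
which completes (17).

For $\xi=q+y$ we have two identities:
$$
\begin{aligned}
\bar j(R)-\bar j(q)+j(y)&=\big(\bar g(R)-\bar g(q)\big)g(\xi)+j(\xi-R),\\
\xi-\theta\bar j(R)&=e^{-\theta R}g(\xi)-\theta j(\xi-R).
\end{aligned}
$$
The first holds at $R=q$, and both its sides have derivative $\bar g(R)$ in $R$. The second follows from $e^{-\theta R}g(\xi)=g(\xi-R)+\bar g(R)$.

Integrating the first identity against $\pi$ gives
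$$
D_u=M+\big(\bar g(R)-\bar g(q)\big)Y_++J.
$$
Insert this in (11), and use (10) and $M=\int_q^R\bar g(x)dx$. We obtain
$$
N(p)=\big(g(p)+\bar g(R)\big)Y_-+J+\bar D+\int_0^{R-q}\bar g(x_0+p+x)\,dx. \tag{20}
$$
Here $Y_-\ge Y$, and the integral is non-negative when $x_0\ge0$.

If there are negative jumps, then $\bar D>0$. If there are positive jumps, then $M(s)>0$ for all $s>0$, since otherwise (17) would force $D_u=0$ for almost all smaller widths. In that case $R>q$ and the integral is positive. This proves (18).

By (5), (17) and the second identity,
$$
\bar j(R)'=\beta\bar g(q)+M'=\int\big(q+y-\theta\bar j(R)\big)\pi(dy)=e^{-\theta R}Y_+-\theta J.
$$
Now (19) follows from (10), $Y_-\ge Y$ and $R\ge q$.

If $\Pi=0$, then $\pi$ is concentrated at $0$, $M=\bar D=0$ and $Y_-=Y$. This gives the equalities. ∎

**Lemma 4.** *If $\nu\ge0$ and $\Pi\ne0$, then $p(s)<p^\circ(s)$ for all $s>0$.*

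*Proof.* *Step 1: the Brownian curve.* On $[0,\infty)$ the function $N$ decreases strictly from $c$ and has a unique zero $p^*$. For Brownian motion $\alpha>0$, so $p^\circ$ is strictly increasing. Equality in (18) and the boundedness of $p^\circ,q^\circ$ show that its range is $[0,p^*)$.

Let $T$ be the inverse of $p^\circ$, and let $\Gamma(p)=q^\circ(T(p))$. The equalities of Lemma 3 read
$$
\frac{dT}{dp}=\frac{\bar g(p)\big(g(p)+\bar g(\Gamma)\big)}{N(p)},\qquad
\frac{d\,j(\Gamma)}{dp}=\bar g(p)+\bar g(x_0+p-\Gamma)\frac{dT}{dp}. \tag{21}
$$
Thus $T$, $j(\Gamma)$ and $\bar j(\Gamma)$ are $C^1$ on $[0,p^*)$. Since $dT/dp=o(p)$, we have $\Gamma(p)\sim p$ as $p\to0$.

Return to $X$. By (18), $p(s)<p^*$ for all $s$. Write $\Gamma$ for $\Gamma(p(s))$ and $N$ for $N(p(s))$, and put
$$
\lambda(s)=s-T(p(s)),\qquad \gamma=\bar g(\Gamma)-\bar g(R).
$$
We must show that $\lambda>0$ on $(0,\infty)$. By (21), inequality (18) is equivalent to
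$$
N\lambda'>J-\gamma Y. \tag{22}
$$
So $\lambda'>0$ a.e. on $\{R\ge\Gamma\}$. On $\{R<\Gamma\}$ we have $p>0$, and (18) and (22) give
$$
\lambda'>-\frac{\gamma Y}{N}\ge-\frac{\gamma}{g(p)+\bar g(R)}=-\frac{\bar g(\Gamma-R)}{g(p+R)}. \tag{23}
$$

*Step 2: the set $\{R<\Gamma\}$.* Define
$$
(\varepsilon,H)=\begin{cases}\big(\bar j(\Gamma)-\bar j(R),\ \bar g(\Gamma)-\mu\big),&\theta\ge0,\\[2pt] \big(j(\Gamma)-j(R),\ g(\Gamma-x_0)\big),&\theta<0.\end{cases}
$$
The function $\varepsilon$ is locally absolutely continuous, with $\varepsilon(0)=0$. The function $H$ is continuous and non-decreasing. We claim that
$$
\varepsilon'<H\lambda'\quad\text{a.e. on }\{\varepsilon>0\}=\{R<\Gamma\}. \tag{24}
$$
With $w=x_0+p-\Gamma$, formula (21) gives
$$
j(\Gamma)'=e^{\theta\Gamma}\bar j(\Gamma)'=Y+(1-\lambda')\bar g(w).
$$

Suppose $\theta\ge0$. Using (19) and $e^{-\theta x}\bar g(x_0+p-x)=\bar g(x_0+p)-\bar g(x)$, we get
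$$
\varepsilon'\le\theta(J-\gamma Y)-\lambda'\big(\bar g(x_0+p)-\bar g(\Gamma)\big)-\gamma.
$$
The first term is at most $\theta N\lambda'$ by (22), and $-\gamma<g(p)\lambda'$ by (23). This proves (24), because
$$
\theta N-\bar g(x_0+p)+g(p)=\theta c-\nu=-\mu.
$$

Suppose $\theta<0$. Then (19) gives $j(R)'\ge Y+\bar g(w+\Gamma-R)$. Hence, by (23),
$$
\varepsilon'\le-\lambda'\bar g(w)-e^{-\theta w}\bar g(\Gamma-R)<\lambda'\big(g(-w)+e^{-\theta w}g(p)\big)=\lambda'g(p-w)=H\lambda'.
$$

*Step 3: the range where $H\le0$.* Let $H(s_1)\le0$. On $[0,s_1]\cap\{\varepsilon>0\}$ the quantities $p,R,\Gamma$ and $1/N$ are bounded, and $\Gamma/p$ is bounded below. Therefore $p\gamma\le C\,\Gamma(\Gamma-R)\le C'\varepsilon$ there. By (23) and (24),
$$
\varepsilon'\le|H|\gamma Y/N\le C''\varepsilon\,p'.
$$
Gronwall's inequality gives $\varepsilon^+=0$ on $[0,s_1]$. In particular, $\lambda$ is strictly increasing on this interval.

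*Step 4: conclusion.* Almost everywhere on $\{H>0\}$ we have $H\lambda'>(\varepsilon^+)'$. This is (24) where $\varepsilon>0$, and it follows from $\lambda'>0$ elsewhere. Together with Step 3, this gives
$$
\int_0^sH^+d\lambda>\varepsilon^+(s)\ge0\qquad\text{whenever }s>0\text{ and }H(s)>0. \tag{25}
$$
Suppose that $\lambda\le0$ at some positive point. As $\lambda(0)=0$, there is $s_2>0$ with $\lambda\ge\lambda(s_2)$ on $[0,s_2]$. Integration by parts gives
$$
\int_0^{s_2}H^+d\lambda=-H^+(0)\big(\lambda(0)-\lambda(s_2)\big)-\int_0^{s_2}\big(\lambda-\lambda(s_2)\big)dH^+\le0.
$$
By (25), $H(s_2)\le0$. Step 3 then makes $\lambda$ strictly increasing on $[0,s_2]$, a contradiction. ∎

*Proof of Theorem 1 (i) and (ii).* Statement (i) follows from (7) and Lemma 4. Replacing $(X,\theta)$ by $(-X,-\theta)$ preserves $c$, changes the signs of $\nu$ and $x_0$, and interchanges $p$ and $q$. This gives (ii). ∎

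### 3.2 Proof of (iii)

By the same symmetry it suffices to take $\nu<0$, so that $x_0<0$. For small $\eta>0$, define $\eta_1$ by $\bar g(\eta_1)=\eta$. Under the exponential law of mean $\eta$, the functions $g$ and $j$ have means $g(\eta_1)$ and $\eta g(\eta_1)$.

Let $X$ be the sum of the negative drift $(r\nu-rc/\eta)t$ and a compound Poisson process with this jump law and intensity $rc/(\eta g(\eta_1))$. It has the prescribed constants $c$ and $\nu$.

The regulator $U$ increases only by jumps. By lack of memory, $\pi$ is $\beta$ times the jump law. Put $\hat q=q+\eta_1$. Then (9), (10) and (17) give
$$
Y_-=Y,\qquad Y_+=j(\hat q)',\qquad M=\eta\bar g(q),\qquad D_u=\eta\big(\bar g(x_0+p)+e^{-\theta q}Y\big).
$$
With $N_\eta(p)=N(p)-\eta\bar g(x_0+p)$, equations (11) and (10) become
$$
\big(g(p)+\bar g(\hat q)\big)Y=N_\eta(p),\qquad j(\hat q)'=Y+\bar g(x_0+\eta_1+p-\hat q).
$$
For $\eta=0$ these are the Brownian equations.

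Take $p_0$ small and $\eta=p_0^3$. Below, $C$ denotes positive constants independent of $p_0$. On $[0,p_0]$ we have $c\le N\le N_\eta\le2c$. As $q$ is bounded, $p$ increases strictly until it passes $p_0$. Taking $p$ as the variable,
$$
\frac{ds}{dp}=\frac{\bar g(p)\big(g(p)+\bar g(\hat q)\big)}{N_\eta(p)},\qquad
\frac{d\,j(\hat q)}{dp}=\bar g(p)\big(1+F(p,\hat q,\eta)\big),\qquad \hat q(0)=\eta_1,
$$
where
$$
F(p,x,\eta)=\frac{\bar g(x_0+\eta_1+p-x)\big(g(p)+\bar g(x)\big)}{N_\eta(p)}.
$$
Let $(T,\Gamma)$ be the corresponding Brownian pair, which solves this system with $\eta=0$.

Since $x_0+\eta_1+p_0<0$, we have $F\le0$, and therefore $\hat q,\Gamma\le Cp_0$. In this range
$$
|F|\le Cp_0,\qquad |\partial_xF|\le C,\qquad |\partial_\eta F|\le Cp_0.
$$
In particular $\Gamma\ge p/C$. The difference $\Theta=j(\hat q)-j(\Gamma)$ then satisfies
$$
p\,|\hat q-\Gamma|\le C|\Theta|,\qquad |d\Theta/dp|\le C\big(|\Theta|+\eta p_0^2\big),\qquad |\Theta(0)|\le C\eta^2.
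$$
Gronwall's inequality gives $|\Theta|\le Cp_0^6$ on $[0,p_0]$. Since $dT/dp\ge p^2/C$,
$$
s(p_0)-T(p_0)=\int_0^{p_0}\frac{\bar g(p)\big(\bar g(\hat q)-\bar g(\Gamma)\big)+\eta\,\bar g(x_0+p)\,dT/dp}{N_\eta(p)}\,dp\le Cp_0^7-\frac{p_0^6}{C}.
$$
This is negative for small $p_0$. With $2\delta=s(p_0)$ we get $p(2\delta)=p_0>p^\circ(2\delta)$, and (7) gives $x_S>x_S^\circ$. ∎

## 4 Affine payoffs

For centred processes the Brownian bound is explicit.

**Corollary 1.** *Let $G_1(x)=x-\delta$ and $G_2(x)=x+\delta$. Suppose that $X_1$ has mean zero and finite positive variance $2rc$. Let $b\in(0,\sqrt c)$ solve*
$$
\sqrt c\,\operatorname{artanh}\big(b/\sqrt c\big)-b=\delta.
$$
*Then $x_S$ and $-x_I$ lie in $[\delta,\delta+b]$. Either of them equals $\delta+b$ if and only if $X$ is a Brownian motion. Moreover, $b\le\min\{\sqrt c,\ (3c\delta)^{1/3}\}$.*

*Proof.* Here $\theta=x_0=0$, and $\Gamma(p)=p$ by symmetry. So (21) gives $dT/dp=2p^2/(c-p^2)$, whence $p^\circ(2\delta)=b$. Apply (7) and Theorem 1. The last bound follows from $\operatorname{artanh}y-y\ge y^3/3$. ∎

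The cube-root law for small gaps is classical for Brownian motion (Dixit [7]). Corollary 1 makes it an upper bound, with the same constant, for every centred square-integrable Lévy process and every $\delta$.

### Numerical examples

We take $r=\delta=1$ and the two centred jump processes of [5], whose thresholds are quoted from there.

| Process | Variance | $(x_I,x_S)$ | $(x_I^\circ,x_S^\circ)$ |
|---|---|---|---|
| Cramér–Lundberg | 2 | $(-1.613,\ 1.493)$ | $(-1.961,\ 1.961)$ |
| Symmetric compound Poisson | 4 | $(-1.590,\ 1.590)$ | $(-2.310,\ 2.310)$ |

## 5 Callable futures in exponential Lévy models

Let $e^{X_t}$ be a risk-neutral asset price with dividend yield $d=r-\Psi(1)>0$, and assume $\mathbf E|X_1|<\infty$. Fix strikes $0<k<K$. The holder receives $e^{X}-K$ on exercising, and $e^X-k$ if the issuer calls first. After shifting $X$ by $\frac12\log(kK)$ and dividing payments by $\sqrt{kK}$, this is our game with $\theta=1$ and $\delta=\frac12\log(K/k)$.

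The matching Brownian motion is the Black–Scholes model with the same $r$ and $d$, and with squared volatility
$$
\sigma_{\log}^2=\sigma_0^2+2\int(e^y-1-y)\Pi(dy)=-2\,\mathbf E\log\frac{e^{X_1}}{\mathbf Ee^{X_1}}.
$$
This is the variance implied by the log contract of Neuberger [16]. Since $\nu=(r-d)/r$, Theorem 1 takes the following form.

**Corollary 2.** *Suppose that the model above has jumps. Compare it with the Black–Scholes model of volatility $\sigma_{\log}$.*

*(i) If $r\ge d$, the holder's exercise price is strictly lower than in the Black–Scholes model, for all $k<K$.*

*(ii) If $r\le d$, the issuer's call price is strictly higher than in the Black–Scholes model, for all $k<K$.*

*For any positive $r,d,\sigma_{\log}$ violating the condition in (i) or (ii), the corresponding conclusion fails for some model and some strikes.*

### Numerical example

In the Kou model of [5], $r=9$, $\mathbf EX_1=0$ and $\Psi(1)=18/11$, with $k=1$ and $K=2$. Thus $r>d$ and $\sigma_{\log}^2=36/11$. The holder's log-threshold found there is $1.195$. Solving the Black–Scholes smooth pasting equations numerically gives $1.241$. This last threshold bounds that of every exponential Lévy model with the same $r$, $d$ and $\sigma_{\log}$.

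## 6 Conclusions

For affine and exponential payoffs with a constant gap, and under assumption (2), two moments give a sharp bound on the threshold of a player who is not disadvantaged by the drift. The bound is attained only by Brownian motion. In the martingale case it applies to both players, so replacing Gaussian noise by jumps of any shape strictly reduces the Brownian continuation region at both ends.

For a player facing an adverse drift, small exponential jumps can push the threshold beyond the Brownian one. We have not determined the best bound in that case.
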